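\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\pair}{\psi^{\mathrm{pair}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{The Cost of Missing Pair Identities for Quantile Tests of No Effect in Matched-Pairs Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies quantile score tests of no treatment effect conditional on covariates when the pair identities of a matched-pairs experiment are missing. We construct a test that has level $\alpha$ at every sample size, for every null distribution and every matching rule. Suppose the $d$ covariates have a bounded density and the $n$ pairs have root mean square distance at most $\delta$. With a suitable bandwidth, the test loses $O(\delta^{2d/(d+2)}+n^{-1/2})$ in power against nondegenerate local alternatives, relative to the randomization test that knows the pairs. For $d\ge3$ and $n^{-1/d}\lesssim\delta\le1$, no test without pair identities has a worst-case loss of smaller order, if its level is to hold with no bound on smoothness constants. At $\delta\asymp n^{-1/d}$ the loss is of order $n^{-2/(d+2)}$, as if $n^{d/(d+2)}$ pairs had been discarded. In the same setting, the best bootstrap approximation to the randomization distribution of the score has worst-case error of order $n^{-2/(d+4)}$.
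\end{abstract}

\section{Introduction}

In a matched-pairs design (MPD), $2n$ units are paired on baseline covariates and a fair coin selects the treated unit in each pair. Inference normally starts from the list of pairs. \citet{JLPZ}, henceforth JLPZ, observed that this list is absent from some public datasets. They proposed an inverse propensity score weighted (IPW) multiplier bootstrap for quantile treatment effects (QTEs) that does without it, and proved consistency at each sufficiently smooth data generating process. They also noted that the method suffers from a curse of dimensionality. Their results leave open whether such a cost belongs to the method or to the problem.

We answer this question for the hypothesis that treatment has no effect on the distribution of outcomes given covariates. Here the benchmark is clear. If the pairs are known, the randomization distribution of the quantile score is available exactly, and the resulting test has level $\alpha$ without any smoothness. We call a procedure \emph{label-free} if it uses only outcomes, covariates and treatment statuses.

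We first construct a label-free test with the same finite-sample guarantee. Its level does not depend on how the pairs were formed, or even on whether they are close. Closeness matters only for power. If the $d$ covariates have a bounded density and the root mean square distance within pairs is at most $\delta$, the test loses $O(\delta^{2d/(d+2)}+n^{-1/2})$ in power against local alternatives under which the covariates do not determine the score.

We then show that this rate cannot be improved when $d\ge3$ and $n^{-1/d}\lesssim\delta\le1$. Every label-free test either loses power of order $\delta^{2d/(d+2)}$ or exceeds its nominal level by that order. This applies to tests based on the IPW bootstrap with any choice of sieve. The null distributions in the bound satisfy the regularity conditions of JLPZ, although not with common Lipschitz constants. The same construction shows that the minimax error of a label-free bootstrap for the randomization distribution is of order $\delta^{2d/(d+4)}$.

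Our work is connected to several lines of research. The tests of \citet{BRS} and the variance estimators of \citet{BHRST} use the pairs. \citet{C26} bounds the efficiency of the design itself in high dimensions. Apart from JLPZ, the closest paper is \citet{HTWW}, who test equality of marginals from two unlinked lists with no covariates. Their finite-sample valid test guards against the worst coupling and attains the $n^{-1/2}$ detection rate. They also show that asymptotic similarity over open families of couplings destroys two-sided local power. With covariates and close pairs, we find that finite-sample validity has no first-order cost, and we determine the order of what remains.

Our variance estimator modifies the spatial estimator of \citet{C99}. Its bandwidth trade-off is the one found for time series by \citet{SPJ} and \citet{LLS}, who optimize within classes of studentized tests. Bounds over all tests are given for Gaussian models by \citet{D24} and \citet{MW}. Like those authors, we use least favorable distributions in the manner of \citet{LS}. The new difficulty is that the dependence must come from an actual matching, and a distant pair leaves a visible imbalance in the assignments. Our normal approximation uses the monotonicity argument of \citet{SZ}, as adapted to Rademacher variables by \citet{ERTZ}.

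Section \ref{sec:setup} gives the setup. Section \ref{sec:upper} presents the test and a companion bootstrap, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:comp} comments on implementation and Section \ref{sec:concl} lists open questions. Proofs are in the appendices.

\section{Setup and Notation}\label{sec:setup}

Unit $i\in[2n]$ has covariates $X_i\in\mathbb R^d$, potential outcomes $Y_i(1),Y_i(0)$, treatment status $A_i$ and observed outcome $Y_i=Y_i(A_i)$. We write $X,Y,A$ for the full samples and put $e_i=2A_i-1$. A matching $\pi$ partitions $[2n]$ into pairs $(i_j,i_j')$, $j\in[n]$.

\begin{ass}\label{ass:design}
\begin{enumerate}[label=(\roman*)]
\item The vectors $(Y_i(1),Y_i(0),X_i)$ are i.i.d.\ with law $P$.
\item $\pi$ is a function of $X$ and, possibly, of independent auxiliary randomness.
\item $e_{i_j}=-e_{i_j'}=\eta_j$, where $\eta_1,\dots,\eta_n$ are i.i.d.\ fair signs, independent of the variables in (i) and (ii).
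\end{enumerate}
\end{ass}

Assumption \ref{ass:design} is maintained throughout. For $p\in\{1,2\}$ we measure the quality of a matching by
\[
\Delta_p(\pi)=\Big(\frac1n\sum_{j=1}^n\|X_{i_j}-X_{i_j'}\|^p\Big)^{1/p}.
\]
JLPZ assume that $\Delta_1$ and $\Delta_2$ vanish in probability. A label-free procedure is a possibly randomized function of $(X,Y,A)$.

Let $F_a(\cdot|x)$ be the distribution function of $Y_i(a)$ given $X_i=x$, and let $F_a$ be the marginal one. The null hypothesis is
\[
\mathcal H_0:\quad F_1(\cdot|X_i)=F_0(\cdot|X_i)\quad\text{almost surely}.
\]
It contains Fisher's sharp null and implies that all QTEs are zero.

Fix $\tau,\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. Let $\tilde q$ be the $\lceil2n\tau\rceil$th smallest observed outcome, and let $I_i=1\{Y_i>\tilde q\}$ and $u_j=I_{i_j}-I_{i_j'}$. The quantile score and the number of discordant pairs are
\[
T=\sum_{i=1}^{2n}e_i\big(\tau-1\{Y_i\le\tilde q\}\big)=\sum_{j=1}^n\eta_ju_j,\qquad D=\sum_{j=1}^nu_j^2 .
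\]
The score is label-free, but $D$ is not. Under $\mathcal H_0$ the law of $Y$ given $(X,\pi,\eta)$ does not involve $\eta$. Hence, given $(X,Y,\pi)$, the score has the distribution function $H_D$ of a sum of $D$ fair signs. The paired randomization test $\pair$ rejects when $|T|>\mathrm{cv}_D$ and randomizes at $|T|=\mathrm{cv}_D$ so as to have size exactly $\alpha$.

Power is compared over the following class, indexed by a constant $M\geq 1$. Let $\mathsf h^2(x)=\int(\sqrt{dF_1(\cdot|x)}-\sqrt{dF_0(\cdot|x)})^2$ and $\bar F=(F_0+F_1)/2$.

\begin{ass}\label{ass:local}
\begin{enumerate}[label=(\roman*)]
\item $X_i$ has a Lebesgue density bounded by $M$.
\item $\E\,\mathsf h^2(X_i)\le M/n$.
\item There are $y_-<y_+$ with $\bar F(y_-)\le\tau-1/M$ and $\bar F(y_+)\ge\tau+1/M$ such that $F_a(y_-|x)\ge1/M$ and $1-F_a(y_+|x)\ge1/M$ for all $x$ and $a=0,1$.
\end{enumerate}
\end{ass}

Part (ii) makes the alternative local. Part (iii) says that the covariates do not determine on which side of the quantile an outcome falls. No continuity in $x$ or $y$ is required. We write $\mathcal E_n(M,\delta)$ for the set of $(P,\pi)$ that satisfy Assumption \ref{ass:local} and have $\Delta_p(\pi)\le\delta$ almost surely.

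\section{Inference without Pair Identities}\label{sec:upper}

\subsection{A Test That Is Valid for Every Matching}

For a bandwidth $h>0$, define
\begin{gather*}
w_{ik}=\exp(-\|X_i-X_k\|^2/h^2),\qquad\Omega_{ik}=w_{ik}1\{I_i=I_k\},\\
V=\frac12\sum_{i,k}\Omega_{ik}e_ie_k,\qquad B=\max_i\sum_kw_{ik}.
\end{gather*}
Thus $V$ measures local treatment imbalance, separately among the units above and below $\tilde q$. Under $\mathcal H_0$,
\begin{equation}\label{eq:meanV}
\E[V\mid X,Y,\pi]=D+\sum_{j:\,u_j=0}(1-w_{i_ji_j'})\ \ge\ D .
\end{equation}
A close pair is counted almost correctly, and a distant pair is counted as discordant. The bias is therefore upward for every matching. Our test is
\[
\psi_h=1\big\{|T|>z\sqrt{V+c_\alpha B}+c_\alpha\big\}.
\]

\begin{thm}\label{thm:valid}
There is a constant $c_\alpha$, depending only on $\alpha$, such that under $\mathcal H_0$,
\[
\E[\psi_h\mid X,Y,\pi]\le\alpha
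\]
for all $n$, $d$ and $h$ and every matching rule.
\end{thm}

We note two consequences. First, complete randomization is an MPD with a uniformly random $\pi$. Treating a random half of each even-sized stratum is also an MPD. The analyst need not know which of these designs was used. Second, subtracting a constant from the treated outcomes and inverting $\psi_h$ gives a finite-sample confidence set for the QTE when the effect is a common shift of the conditional distributions.

\begin{thm}\label{thm:power}
Suppose Assumption \ref{ass:local} holds. For every matching rule, $h>0$ and $p\in\{1,2\}$,
\[
\E\pair-\E\psi_h\le C\Big(h^d+\E\min\{1,(\Delta_p(\pi)/h)^p\}+n^{-1/2}\Big),
\]
where $C$ depends only on $(\alpha,\tau,d,M)$. In particular, $h=\delta^{p/(d+p)}$ gives a loss of $O(\delta^{pd/(d+p)}+n^{-1/2})$ uniformly over $\mathcal E_n(M,\delta)$.
\end{thm}

Two features of the bound deserve comment. First, if $\Delta_p(\pi)\to0$ in probability, the loss vanishes whenever $h\to0$ slowly enough. Second, the bound contains $h^d$ although the relative noise in $V$ can be of order $h^{d/2}$. A concentration inequality for $V$ would give only the latter rate. The improvement comes from approximating the law of $T-z\sqrt{V+c_\alpha B}$ as a whole.

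\subsection{A Multiplier Bootstrap for the Score}

Given the data, draw $\xi\sim N(0,\Omega)$ and set $T^*=2^{-1/2}\sum_ie_i\xi_i$. This is a dependent wild bootstrap in the spirit of \citet{S10}. Its distribution function $\hat H_h$ is that of $N(0,V)$.

\begin{thm}\label{thm:boot}
If $(P,\pi)\in\mathcal E_n(M,\delta)$ and $\mathcal H_0$ holds, then
\[
\E\|\hat H_h-H_D\|_\infty\le C\big(h^{d/2}+(\delta/h)^p+n^{-1/2}\big),
\]
where $C$ depends only on $(\tau,d,M)$. With $h=\delta^{2p/(d+2p)}$ the bound is $O(\delta^{pd/(d+2p)}+n^{-1/2})$.
\end{thm}

\section{Lower Bounds}\label{sec:lower}

In the models of this section $X_i$ is uniform on $[0,1]^d$. Let $\Pi(\delta)$ be the set of matching rules with $\Delta_p(\pi)\le\delta$ for every sample. There is a constant $C_d$ such that $\Pi(C_dn^{-1/d}/4)$ is nonempty when $d\geq2$; see Appendix \ref{app:example}. The order $n^{-1/d}$ is that of nearest-neighbor distances and cannot be reduced.

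Let $\phi$ be the standard normal density and $s(y)=\tau-1\{y\le\Phi^{-1}(\tau)\}$. Under the alternative $P_t$, the potential outcomes are independent of the covariates and $Y_i(a)$ has density proportional to
\[
\phi(y)\exp\{(2a-1)\,t\,s(y)/\sqrt n\}.
\]
The $\tau$th QTE is then of order $t/\sqrt n$. The null class $\mathcal N$ consists of the laws with $Y_i(1)=Y_i(0)$ and conditional density
\[
\phi(y)\{1+\lambda(x)\tilde s(y)\},\qquad|\lambda|\le1,\quad|\tilde s|\le\max(\tau,1-\tau),\quad\int\tilde s\phi=0,
\]
where $\lambda$ and $\tilde s$ are infinitely differentiable with bounded derivatives. Every law in $\mathcal N$ satisfies Assumption 2 of JLPZ. The conditional densities under $\mathcal N$ and $P_{\pm1}$ lie between fixed positive multiples of $\phi$, and $\mathsf h^2=O(1/n)$. These laws therefore satisfy our Assumption \ref{ass:local} once $M$ exceeds some $M_0(\tau)$.

\begin{thm}\label{thm:lower}
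Let $d\ge3$, $p\in\{1,2\}$ and $t>0$. There are positive constants $c,C,n_0$, depending only on $(\alpha,\tau,d,t)$, with the following property. If $n\ge n_0$ and $C_dn^{-1/d}\le\delta\le1$, there is a rule $\pi^\circ\in\Pi(\delta)$ such that every label-free test $\psi$ satisfies
\[
\frac12\sum_{t'=\pm t}\E_{P_{t'},\pi^\circ}\big[\pair-\psi\big]+C\sup_{P\in\mathcal N,\ \pi\in\Pi(\delta)}\big(\E_{P,\pi}\psi-\alpha\big)_+\ \ge\ c\,\delta^{pd/(d+p)} .
\]
\end{thm}

Theorems \ref{thm:valid}, \ref{thm:power} and \ref{thm:lower} together give the exact order of the loss.

\begin{cor}\label{cor}
Let $d\ge3$, $p\in\{1,2\}$ and $M\ge M_0(\tau)$. For large $n$, uniformly over $C_dn^{-1/d}\le\delta\le1$,
\[
\inf_\psi\ \sup_{(P,\pi)\in\mathcal E_n(M,\delta)}\E_{P,\pi}\big[\pair-\psi\big]\asymp\delta^{pd/(d+p)} .
\]
The infimum is over label-free tests that have level $\alpha$ under $\mathcal H_0$ for every matching rule. The order is the same if the level is required only on $\mathcal N\times\Pi(\delta)$.
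\end{cor}

\begin{thm}\label{thm:bootlower}
Let $d\ge3$ and $p\in\{1,2\}$. There are positive $c,n_0$, depending only on $(\tau,d)$, such that for $n\ge n_0$ and $C_dn^{-1/d}\le\delta\le1$, every label-free random distribution function $\hat H$ satisfies
\[
\sup_{P\in\mathcal N,\ \pi\in\Pi(\delta)}\E_{P,\pi}\|\hat H-H_D\|_\infty\ge c\,\delta^{pd/(d+2p)} .
\]
\end{thm}

This matches Theorem \ref{thm:boot}. Table \ref{tab} lists the rates for the closest possible matchings. With known pairs, every entry is zero.

\begin{table}[ht]
\centering
\caption{Minimax rates without pair identities, for $d\ge3$ and $\delta=C_dn^{-1/d}$}\label{tab}
\vspace{1ex}
\begin{tabular}{l|cc}
Constraint on the pairs & Loss of power & Bootstrap error\\ \hline
Mean distance ($p=1$) & $n^{-1/(d+1)}$ & $n^{-1/(d+2)}$\\
Root mean square distance ($p=2$) & $n^{-2/(d+2)}$ & $n^{-2/(d+4)}$
\end{tabular}
\end{table}

We draw four conclusions. First, the loss can be expressed as a deficiency in the sense of \citet{HL}. By \eqref{eq:pairpower} below, discarding a small fraction $\epsilon\gg n^{-1/2}$ of the pairs lowers the power of $\pair$ at $P_{\pm t}$ by order $\epsilon$. In the second row of Table \ref{tab}, the pair identities are thus worth order $n^{d/(d+2)}$ pairs.

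Second, Corollary \ref{cor} shows that protection against arbitrarily poor matchings does not change the rate.

Third, all QTEs vanish on $\mathcal N$, so Theorem \ref{thm:lower} also covers every label-free test of a zero $\tau$th QTE. This includes the IPW bootstrap test with a fixed or cross-validated sieve. There is no conflict with JLPZ, whose results are pointwise and of first order.

Fourth, the derivatives of $\lambda$ and $\tilde s$ are not bounded uniformly over $\mathcal N$. This puts the label-free test on the same footing as $\pair$, whose level needs no such bound. The theorems do not give the rate when a bound is known.

\section{Computation and Guidance}\label{sec:comp}

The test is computed in three steps, using $O(n^2d)$ operations.
\begin{enumerate}
\item Find the pooled quantile $\tilde q$, the indicators $I_i$ and the score $T$.
\item Choose $h$. If the pairs are believed to be well matched, take $h\asymp n^{-2/(d(d+2))}$.
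\item Compute $V$ and $B$, and compare $|T|$ with $z\sqrt{V+c_\alpha B}+c_\alpha$.
\end{enumerate}
A poor bandwidth costs power but not validity. Because Theorem \ref{thm:valid} is conditional, it also holds when $h$ is a function of $(X,Y)$.

The constant $c_\alpha$ given by our proof is large. We have not optimized it and make no claim about power in small samples. If it is set to zero, Lemma \ref{lem:stein} bounds the conditional null rejection probability by $\alpha+C(D^{-1/2}+B/D)$ for every matching, with $C$ depending only on $\alpha$.

\section{Conclusion}\label{sec:concl}

For quantile score tests of no conditional effect, missing pair identities do not prevent finite-sample validity. Under Assumption \ref{ass:local} and with close pairs, they cost no power to first order. For $d\geq3$ the remaining worst-case cost has the order given in Corollary \ref{cor}, and no method can avoid it.

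Two questions remain open. The first is the exact rate when the conditional distributions have a known Lipschitz constant. The second is the cost of missing identities for the weaker hypothesis that a single marginal QTE is zero. We do not claim that either $\pair$ or $\psi_h$ is valid for that hypothesis.

\appendix

\section{An Illustrative Example and the Least Favorable Designs}\label{app:example}

Take two reference pairs $(j^+,j^-)$ and $(k^+,k^-)$, which we call a \emph{couple}. Rewire them according to an orientation $o\in\{\pm1\}$:
\[
o=+1:\quad(j^+,k^-),\ (j^-,k^+);\qquad\qquad o=-1:\quad(j^+,k^+),\ (j^-,k^-).
\]
Now randomize within the new pairs. For either orientation, $e_{j^+}$ and $e_{j^-}$ are independent fair signs.

If they agree, then $e_{k^+}=e_{k^-}=-e_{j^+}$, and we call the couple \emph{exposed}. The analyst sees that the reference pairs were broken but learns nothing about $o$. If they differ, each reference pair contains one treated unit and $e_{k^+}=o\,e_{j^+}$. We then call the couple \emph{hidden}. So the orientation affects the assignments only when the rewiring cannot be seen.

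We place many such couples in the sample. Hilbert's curve is a surjection $[0,1]\to[0,1]^d$ that is H\"older continuous with exponent $1/d$ and some constant $L_d$. Sort the $X_i$ by their smallest preimages and pair consecutive units. The lengths $l_j$ of these reference pairs satisfy $\sum_jl_j^d\le L_d^d$. For $p\le d$ the reference matching therefore has $\Delta_p\le L_dn^{-1/d}$. We set $C_d=4L_d$.

Let $K$ be a positive integer with $m=K^d\le n/2$. Put $L=\lfloor n/(2m)\rfloor$, so that $n/4\le mL\le n/2$. Divide $[0,1]^d$ into $m$ cubes of side $1/K$ and assign reference pair $j$ to the cube containing $X_{j^+}$. Split the pairs of each cube into groups of size $L$, leaving fewer than $L$ over. This yields at least $(n-mL)/L\ge m$ groups. Keep $m$ of them by a fixed rule. At least $n/2$ reference pairs then lie outside the groups.

Let $\ell\le L/4$ be a positive integer and put $\rho=2\ell/L\le1/2$. Independently in each group, choose $\ell$ disjoint couples uniformly at random and rewire them. Leave all other reference pairs intact. The rule $\pi^\circ$ uses independent fair orientations.

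We define two null experiments. In both, $Y_i(1)=Y_i(0)$ are i.i.d.\ standard normal and independent of $X$. Put
\[
\bar u_j=s(Y_{j^+})-s(Y_{j^-})\in\{-1,0,1\},\qquad\zeta_j=e_{j^+}\bar u_j,\qquad\nu=\E\bar u_j^2=2\tau(1-\tau).
\]
Under $Q_0$ the rule is $\pi^\circ$. Under $Q_1$, given $X$, $Y$ and the couples, the orientations are independent and that of $\{j,k\}$ has mean $\bar u_j\bar u_k/4$. Although $Q_1$ refers to the outcomes, Lemma \ref{lem:design} shows that it is a limit of mixtures of experiments that satisfy Assumption \ref{ass:design}.

Finally, let $\mathcal X$ be the set of exposed couples and $S=\sum_ie_is(Y_i)$. Let $\bar D$ be the number of actual pairs whose members have different values of $s(Y_i)$.

\section{Proof of Theorem \ref{thm:valid}}

In all proofs, $c$ and $C$ are positive constants that may change from line to line. They depend only on the parameters listed in the result being proved. We often use the Berry--Esseen theorem: a sum of independent, uniformly bounded variables with variance $\sigma^2$ is within $C/\sigma$ of the matching normal law in Kolmogorov distance.

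\vspace{2mm}\noindent\textbf{Step (1).} Let $J$ be the $2n\times n$ matrix whose $j$th column has entries $2^{-1/2}$ at $i_j$, $-2^{-1/2}$ at $i_j'$ and zero elsewhere. Its columns are orthonormal, and $V=\eta^\top G\eta$ with $G=J^\top\Omega J$. The matrix $\Omega$ is a Schur product of positive semidefinite matrices, and its entries are nonnegative with row sums at most $B$. Hence $G$ is the Gram matrix of some vectors $v_1,\dots,v_n$, with $\|G\|_{op}\le B$. Note that $B\ge1$. Since $G_{jj}=1-w_{i_ji_j'}(1-u_j^2)$,
\begin{equation}\label{eq:diag}
u_j^2\le G_{jj}\le\min\{1,\ u_j^2+1-w_{i_ji_j'}\}.
\end{equation}
The formula for $G_{jj}$ also gives \eqref{eq:meanV}. For later use, $1-e^{-x^2}\le\min\{1,x^p\}$ for $x\geq0$ implies
\begin{equation}\label{eq:Lambda}
\Lambda\equiv\sum_j(1-w_{i_ji_j'})\le n\min\{1,(\Delta_p(\pi)/h)^p\}.
\end{equation}

\noindent\textbf{Step (2).} Condition on $(X,Y,\pi)$. If $D=0$, then $T=0$ and the test does not reject. Otherwise put
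\[
\sigma^2=D,\qquad R=\sqrt{V+c_\alpha B},\qquad x_1=c_\alpha B/\sigma^2,\qquad x_2=c_\alpha/\sigma .
\]
By symmetry it suffices to show that $\Pp(T>zR+c_\alpha)\le\alpha/2$.

We have $zR+c_\alpha\ge\sigma(z\sqrt{x_1}+x_2)$. If $z\sqrt{x_1}+x_2\ge\sqrt{2\log(2/\alpha)}$, Hoeffding's inequality gives the claim.

Otherwise $x_1$ and $x_2$ are bounded by constants depending only on $\alpha$. Apply Lemma \ref{lem:stein} with $\mu$ orthogonal to all $v_j$ and $\|\mu\|^2=c_\alpha B$. Then $b=0$, and $r^2\ge\sigma^2(1+x_1)$ by \eqref{eq:diag}. The lemma and the mean value theorem give
\begin{align*}
\Pp(T>zR+c_\alpha)&\le1-\Phi\big(z\sqrt{1+x_1}+x_2\big)+C_z\frac{x_1+x_2}{c_\alpha}\\
&\le\frac\alpha2-c(x_1+x_2)+C_z\frac{x_1+x_2}{c_\alpha}.
\end{align*}
Here $c$ depends on $\alpha$ but not on $c_\alpha$. Take $c_\alpha=C_z/c$. \qed

\section{Proof of Theorem \ref{thm:power}}

Step (1) reduces the alternative to a problem with fair signs. Step (2) compares the two tests conditionally, and Step (3) averages the comparison. Write $\Gamma(x)=\Phi(x-z)+\Phi(-x-z)$. The Berry--Esseen theorem implies
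\begin{equation}\label{eq:cv}
|\mathrm{cv}_D-z\sqrt D|\le C .
\end{equation}

\noindent\textbf{Step (1).} Given $(X,\pi)$, the triples $(\eta_j,Y_{i_j},Y_{i_j'})$ are independent. Let $f_\pm$ be the densities of $(Y_{i_j},Y_{i_j'})$ given $\eta_j=\pm1$, with respect to a common measure. Given $(X,Y,\pi)$, the $\eta_j$ are then independent with means $\theta_j=(f_+-f_-)/(f_++f_-)$. Subadditivity of the squared Hellinger distance over products gives
\[
\E[\theta_j^2\mid X,\pi]=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le\mathsf h^2(X_{i_j})+\mathsf h^2(X_{i_j'}).
\]
Consequently,
\begin{equation}\label{eq:theta}
\E\|\theta\|^2\le2M,\qquad\E\sum_j|\theta_j|\le\sqrt{2Mn}.
\end{equation}

We may generate $\eta$ as follows. Put $j$ in a set $\mathcal J$ independently with probability $|\theta_j|$. Set $\eta_j=\sgn\theta_j$ on $\mathcal J$ and use fair signs elsewhere. Define
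\[
T_0=\sum_{j\in\mathcal J}\eta_ju_j,\qquad\mu_0=\sum_{j\in\mathcal J}\eta_jv_j,\qquad\sigma^2=\sum_{j\notin\mathcal J}u_j^2\ge D-|\mathcal J| .
\]
Since $G_{jj}\le1$,
\begin{equation}\label{eq:mu}
\E[\|\mu_0\|^2\mid X,Y,\pi]\le\theta^\top G\theta+\sum_j|\theta_j|\le B\|\theta\|^2+\sum_j|\theta_j| .
\end{equation}

\noindent\textbf{Step (2).} Condition on $(X,Y,\pi,\mathcal J)$ and suppose $\sigma>0$. Apply Lemma \ref{lem:stein} to the coordinates outside $\mathcal J$. Take $\mu$ to be $\mu_0$ plus a vector of squared length $c_\alpha B$ orthogonal to all $v_j$. By \eqref{eq:diag},
\[
0\le\frac r\sigma-1\le\frac{\Lambda+\|\mu_0\|^2+c_\alpha B}{2\sigma^2},\qquad\|b\|\le\sqrt B\,\|\mu_0\|\le B+\|\mu_0\|^2 .
\]
Use the lemma for both $u$ and $-u$. The conditional rejection probability of $\psi_h$ is then at least
\[
\Gamma(T_0/\sigma)-C\Big(\frac1\sigma+\frac{B+\Lambda+\|\mu_0\|^2}{\sigma^2}\Big).
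\]
By \eqref{eq:cv} and $D\ge\sigma^2$, the test $\pair$ rejects only if $|T|\ge z\sigma-C$. Its conditional rejection probability is thus at most $\Gamma(T_0/\sigma)+C/\sigma$.

\vspace{2mm}\noindent\textbf{Step (3).} By Lemma \ref{lem:basic}, \eqref{eq:theta} and Markov's inequality for $|\mathcal J|$, the event
\[
\{\sigma^2\ge n/(2M^2),\quad B\le C(nh^d+\sqrt n)\}
\]
has probability at least $1-Cn^{-1/2}$. Use Step (2) on this event, and bound the difference in power by one on its complement. With \eqref{eq:theta} and \eqref{eq:mu} we obtain
\[
\E\pair-\E\psi_h\le C\big(n^{-1/2}+h^d+\E\Lambda/n\big).
\]
The result follows from \eqref{eq:Lambda}. \qed

\section{Proof of Theorem \ref{thm:boot}}

Given $(X,Y,\pi)$, the mean of $V$ lies in $[D,D+\Lambda]$. Its variance is
\[
2\sum_{j\ne k}G_{jk}^2\le2\|\Omega\|_F^2\le2\sum_{i,k}w_{ik}.
\]
By Lemma \ref{lem:basic} and \eqref{eq:Lambda}, $\E|V-D|\le n(\delta/h)^p+C(\sqrt n+nh^{d/2})$.

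For $D>0$, the Kolmogorov distance between $N(0,V)$ and $N(0,D)$ is at most $C|V-D|/D$. That between $N(0,D)$ and $H_D$ is at most $C/\sqrt D$. Finally, $\Pp(D<n/M^2)\le C/n$ by Lemma \ref{lem:basic}. \qed

\section{Proof of Theorem \ref{thm:lower}}

Step (1) fixes the design and Step (2) computes the power of $\pair$. Step (3) bounds the power of $\psi$ by a Neyman--Pearson argument, and Step (4) controls its remainder.

\vspace{2mm}\noindent\textbf{Step (1).} Use the construction of Appendix \ref{app:example} with
\[
K=\big\lceil(2\sqrt d/\delta)^{p/(d+p)}\big\rceil,\qquad\ell=\lfloor c_0L/(2m)\rfloor,
\]
where $c_0\in(0,1/2]$ is chosen in Step (4). Then $m\asymp\delta^{-pd/(d+p)}$ and $m\le Cn^{p/(d+p)}\le Cn^{2/5}$. So $L/m\to\infty$, and for large $n$,
\[
c_0/(2m)\le\rho\le c_0/m .
\]
It follows that $\rho^{1/p}/K\le K^{-(d+p)/p}\le\delta/(2\sqrt d)$, and Lemma \ref{lem:design} applies. Let $\epsilon$ denote the supremum in the theorem. By parts (ii) and (iii) of that lemma,
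\begin{equation}\label{eq:sizeQ}
\E_{Q_1}\psi\le\alpha+\epsilon,\qquad\E_{Q_0}W^2\le e^{2m\rho^2}-1\le4m\rho^2\le4c_0\rho .
\end{equation}
The constants in Steps (2)--(4) do not depend on $c_0$.

\vspace{2mm}\noindent\textbf{Step (2).} Work under $(P_t,\pi^\circ)$; the case of $-t$ is the same. Given $A$, the statistic $S$ is a sum of $2n$ independent bounded variables. It has mean $t\nu\sqrt n+O(1)$ and variance $n\nu+O(\sqrt n)$. Hence the test $\psi^*=1\{|S|>z\sqrt{n\nu}\}$ satisfies
\begin{equation}\label{eq:NPpower}
\E\psi^*=\Gamma(t\sqrt\nu)+O(n^{-1/2}).
\end{equation}

Let $U$ be the number of units with $I_i\ne1\{Y_i>\Phi^{-1}(\tau)\}$. Then
\[
U=\big|\#\{i:Y_i\le\Phi^{-1}(\tau)\}-\lceil2n\tau\rceil\big|,
\]
so $\E U^2\le Cn$. Also $|D-\bar D|\le U$, and $\bar D$ is binomial with success probability $\nu+O(n^{-1/2})$. Therefore $\E(D-n\nu)^2\le Cn$.

Given $(X,Y,\pi)$, the $\eta_j$ are independent with means $\tanh(t/\sqrt n)\{s(Y_{i_j})-s(Y_{i_j'})\}$. The difference in braces equals $u_j$ for all but at most $U$ pairs. Thus $T$ has conditional mean $\tanh(t/\sqrt n)(D+O(U))$ and conditional variance $D+O(1)$. On $\{D\ge n\nu/2\}$, the Berry--Esseen theorem and \eqref{eq:cv} show that the conditional power of $\pair$ is
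\[
\Gamma(t\sqrt\nu)+O\big(n^{-1/2}+(U+|D-n\nu|)/n\big).
\]
The complementary event has probability $O(1/n)$. Taking expectations,
\begin{equation}\label{eq:pairpower}
\E\pair=\Gamma(t\sqrt\nu)+O(n^{-1/2}).
\end{equation}

\noindent\textbf{Step (3).} Let $\bar P$ be the equal mixture of the laws of $(X,Y,A,\mathcal X)$ under $(P_{\pm t},\pi^\circ)$. Exactly $n$ units are treated, so
\[
\mathsf L\equiv\frac{d\bar P}{dQ_0}=k_n\cosh(tS/\sqrt n),\qquad k_n=\Big(\int e^{ts/\sqrt n}\phi\ \int e^{-ts/\sqrt n}\phi\Big)^{-n}\le1 .
\]
Put $y_0=tz\sqrt\nu$ and $\kappa=k_n\cosh y_0$. Hoeffding's lemma gives $k_n\ge e^{-t^2/4}$, so $c\le\kappa\le C$. Note that $\psi^*=1\{\mathsf L>\kappa\}$.

For real $x$ and $y$ we have $(x-y)_+\le(x-y)1\{x>0\}+|y|1\{|x|\le|y|\}$. Use this with $x=\mathsf L-\kappa$ and $y=\kappa W$, where $1+W=dQ_1/dQ_0$. By \eqref{eq:sizeQ},
\begin{align}
\E_{\bar P}\psi&\le\kappa(\alpha+\epsilon)+\E_{Q_0}\big(\mathsf L-\kappa(1+W)\big)_+\notag\\
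&\le\E_{\bar P}\psi^*+\kappa\big(\alpha+\epsilon-\E_{Q_1}\psi^*\big)+\kappa\,\E_{Q_0}\big[|W|1\{|\mathsf L-\kappa|\le\kappa|W|\}\big].\label{eq:NP}
\end{align}
Since $m\ell=\rho mL/2\ge\rho n/8$, Lemma \ref{lem:design}(iv) and the Berry--Esseen theorem give
\begin{equation}\label{eq:over}
\E_{Q_1}\psi^*\ge2\Phi\Big(-\frac z{\sqrt{1+\rho\nu/32}}\Big)-Cn^{-1/2}\ge\alpha+c\rho-Cn^{-1/2}.
\end{equation}

\noindent\textbf{Step (4).} By convexity, $|\cosh x-\cosh y_0|\ge|x-y_0|(\cosh y_0-1)/y_0$ for $x\ge0$. The event in the last term of \eqref{eq:NP} therefore implies
\[
\big||S|-z\sqrt{n\nu}\big|\le C\sqrt n\,|W| .
\]
Condition on $X$, $\mathcal X$, and the outcomes and assignments of all units in the groups. This fixes $W$. Under $Q_0$, the rest of $S$ is a sum of at least $n/2$ i.i.d.\ bounded variables with variance $\nu$. By the Berry--Esseen theorem, the event has conditional probability at most $C(|W|+n^{-1/2})$. As $\E_{Q_0}|W|\le2$, the last term of \eqref{eq:NP} is at most $C(\E_{Q_0}W^2+n^{-1/2})$.

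Combining this with \eqref{eq:sizeQ}--\eqref{eq:over} yields
\[
\frac12\sum_{t'=\pm t}\E_{P_{t'},\pi^\circ}[\pair-\psi]+C\epsilon\ge(c-Cc_0)\rho-Cn^{-1/2}.
\]
Choose $c_0$ so that $Cc_0\le c/2$. Then $\rho\asymp\delta^{pd/(d+p)}$, which is at least a constant multiple of $n^{-2/5}$. The last term is therefore negligible for large $n$. \qed

\section{Proof of Theorem \ref{thm:bootlower}}

Now take $K=\lceil(2\sqrt d/\delta)^{2p/(d+2p)}\rceil$ and $\ell=\lfloor L/(4\sqrt m)\rfloor$. Then $m\le Cn^{4/7}$, so $L/\sqrt m\to\infty$. For large $n$ we have $1/4\le\rho\sqrt m\le1/2$. Hence $\rho^{1/p}/K\le K^{-(d+2p)/(2p)}\le\delta/(2\sqrt d)$, and Lemma \ref{lem:design} applies.

Part (iii) gives $\E_{Q_0}W^2\le e^{1/2}-1<1$. The laws of $(X,Y,A)$ under $Q_0$ and $Q_1$ are therefore within $1/2$ in total variation.

Let $\Phi_a$ be the distribution function of $N(0,\sigma_a^2)$, with $\sigma_a^2$ as in part (iv). Since $m\ell\ge\rho n/8$, we have $\|\Phi_1-\Phi_0\|_\infty\ge c\rho$. Integrating the triangle inequality against the minimum of the two laws gives
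\[
\E_{Q_0}\|\hat H-\Phi_0\|_\infty+\E_{Q_1}\|\hat H-\Phi_1\|_\infty\ge c\rho/2 .
\]
Under either law the outcomes are i.i.d.\ standard normal. So $|D-\bar D|\le U$ and $\E U^2\le Cn$, as in the previous proof. Part (iv) then gives $\E_{Q_a}(D-\sigma_a^2)^2\le Cn$, and hence $\E_{Q_a}\|H_D-\Phi_a\|_\infty\le Cn^{-1/2}$. It follows that
\[
\max_{a=0,1}\E_{Q_a}\|\hat H-H_D\|_\infty\ge c\rho-Cn^{-1/2}.
\]
Here $\rho\asymp\delta^{pd/(d+2p)}$ is at least a constant multiple of $n^{-2/7}$. The loss is bounded, so part (ii) transfers the inequality to $\mathcal N\times\Pi(\delta)$. \qed

\section{Technical Lemmas}

\subsection{Lemmas Used in Section \ref{sec:upper}}

\begin{lem}\label{lem:stein}
Let $\eta_1,\dots,\eta_n$ be independent fair signs, and let $u_j\in[-1,1]$ with $\sigma^2=\sum_ju_j^2>0$. Let $\mu,v_1,\dots,v_n$ be Euclidean vectors. Suppose the Gram matrix $G$ of the $v_j$ satisfies $\tr G\ge\sigma^2$ and $\|G\|_{op}\le B$, where $B\ge1$. Put
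\[
T=\sum_j\eta_ju_j,\quad R=\Big\|\mu+\sum_j\eta_jv_j\Big\|,\quad r^2=\tr G+\|\mu\|^2,\quad b=(\langle v_j,\mu\rangle)_{j\in[n]} .
\]
For each $z>0$ there is a constant $C_z$, depending only on $z$, such that
\[
\sup_x\big|\Pp\big(T-z(R-r)\le\sigma x\big)-\Phi(x)\big|\le C_z\Big(\frac1\sigma+\frac{B+\|b\|}{\sigma^2}\Big).
\]
\end{lem}

\begin{proof}
For a function $F$ of $\eta$, let $F^{j\pm}$ be its values with $\eta_j$ set to $\pm1$, and put $\nabla_jF=(F^{j+}-F^{j-})/2$. If each $y_j$ is free of $\eta_j$, then
\begin{equation}\label{eq:ibp}
\E[\eta_jy_jF]=\E[y_j\nabla_jF],\qquad\E\Big(\sum_j\eta_jy_j\Big)^2=\sum_j\E y_j^2+\sum_{j\ne k}\E[\nabla_ky_j\nabla_jy_k].
\end{equation}

\noindent\textbf{Step (1): fluctuations of $R$.} Let $G^\circ$ be $G$ with its diagonal set to zero, and let $g=G^\circ\eta+b$. Both $G$ and its diagonal part have eigenvalues in $[0,B]$, so $\|G^\circ\|_{op}\le B$. Moreover,
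\begin{equation}\label{eq:frob}
\|G^\circ\|_F^2+\|b\|^2\le B\tr G+B\|\mu\|^2=Br^2 .
\end{equation}
We have $R^2-r^2=\sum_j\eta_j(g_j+b_j)$, which has second moment $2\|G^\circ\|_F^2+4\|b\|^2\le4Br^2$. As $|R-r|\le|R^2-r^2|/r$, it follows that $\E(R-r)^2\le4B$.

As a function on $\mathbb R^n$, $R$ is convex and $\sqrt B$-Lipschitz. Let $\partial R$ be a subgradient at $\eta$, and let $R^{(j)}$ be the value of $R$ after flipping $\eta_j$. Then $R-R^{(j)}\le2|\partial_jR|$. By symmetry,
\[
\E\|\nabla R\|^2=\tfrac12\E\sum_j(R-R^{(j)})_+^2\le2B .
\]
Next, $2g_j=\nabla_j(R^2)=2\nabla_jR\,(R-\eta_j\nabla_jR)$. Hence $r\nabla R=g+\varepsilon$, where $\varepsilon_j=-(R-r)\nabla_jR+\eta_j(\nabla_jR)^2$. This remainder satisfies
\begin{equation}\label{eq:eps}
\E\|\varepsilon\|\le\E\big[|R-r|\,\|\nabla R\|\big]+\E\|\nabla R\|^2\le5B .
\end{equation}

\noindent\textbf{Step (2): decomposition.} Let $F=(T-z(R-r))/\sigma$, and define
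\[
a=\frac u\sigma,\qquad\beta=\frac{z\nabla R}\sigma=\frac{z(g+\varepsilon)}{\sigma r},\qquad\gamma=\frac{z(g+b)}{2\sigma r}.
\]
Then $\|a\|=1$ and $|a_j|\le1/\sigma$, and both $\beta_j$ and $\gamma_j$ are free of $\eta_j$. Since $2r(R-r)=R^2-r^2-(R-r)^2$,
\begin{equation}\label{eq:F}
F=\sum_j\eta_j(a_j-\gamma_j)+\frac{z(R-r)^2}{2\sigma r},\qquad\nabla_jF=a_j-\beta_j .
\end{equation}
We have $r\ge\sigma$ and $\E|a^\top g|\le\|G^\circ a\|+\|b\|\le B+\|b\|$. Step (1) therefore gives
\begin{equation}\label{eq:small1}
\E\|\beta\|^2+\E\|\gamma\|^2+\E|a^\top\beta|+\E|a^\top\gamma|\le C(B+\|b\|)/\sigma^2 .
\end{equation}

Now take $y_j=|a_j|g_j$ or $y_j=a_j|g_j+b_j|$. In both cases $|\nabla_ky_j|\le|G^\circ_{jk}|/\sigma$. By \eqref{eq:ibp} and \eqref{eq:frob}, $\E(\sum_j\eta_jy_j)^2\le5Br^2/\sigma^2$. Together with \eqref{eq:eps} and $B\ge1$, this yields
\begin{equation}\label{eq:small2}
\E\Big|\sum_j\eta_j|a_j|\beta_j\Big|+\E\Big|\sum_j\eta_ja_j|\gamma_j|\Big|\le\frac{CB}{\sigma^2}.
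\end{equation}
Also $\E|\sum_j\eta_ja_j|a_j||\le(\sum_ja_j^4)^{1/2}\le1/\sigma$.

\vspace{2mm}\noindent\textbf{Step (3): Stein's equation.} Let $f$ be the bounded solution of $f'(w)-wf(w)=1\{w\le x\}-\Phi(x)$, with $f'$ defined everywhere by this equation. The functions $f$, $f'$ and $wf(w)$ are bounded by one in absolute value, and $wf(w)$ is nondecreasing \citep[Lemma 2.3]{CGS}.

Thus $\chi(w)=wf(w)+1\{w>x\}$ is nondecreasing, $|\chi|\le2$, and $|f'(w)-f'(w')|\le|\chi(w)-\chi(w')|$. Integrating $f'$ between $F^{j-}$ and $F^{j+}$ gives
\[
|\nabla_jf(F)-f'(F)\nabla_jF|\le2\,\nabla_jF\,\nabla_j\chi(F).
\]
By \eqref{eq:ibp} and \eqref{eq:F}, $\E[Ff(F)]$ is within $2zB/\sigma^2$ of $\sum_j\E[(a_j-\gamma_j)\nabla_jf(F)]$. Therefore
\begin{align*}
|\Pp(F\le x)-\Phi(x)|\le{}&\frac{2zB}{\sigma^2}+\E\big|1-(a-\gamma)^\top(a-\beta)\big|\\
&+2\sum_j\E\big[(|a_j|+|\gamma_j|)(a_j-\beta_j)\nabla_j\chi(F)\big].
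\end{align*}
The second term is controlled by \eqref{eq:small1}. In the third, expand the product into four parts. The part containing $|\gamma_j|\beta_j$ is at most $4\E[\|\beta\|\|\gamma\|]$, which is also controlled by \eqref{eq:small1}. For each of the other three, \eqref{eq:ibp} gives
\[
\Big|\sum_j\E[y_j\nabla_j\chi(F)]\Big|\le2\,\E\Big|\sum_j\eta_jy_j\Big|,
\]
with $y_j$ equal to $a_j|a_j|$, $|a_j|\beta_j$ or $a_j|\gamma_j|$. These are bounded by \eqref{eq:small2} and the line after it.
\end{proof}

\begin{lem}\label{lem:basic}
Under Assumption \ref{ass:local}, $\E w_{ik}\le Ch^d$ for $i\ne k$, and
\[
\Pp\big(B>C(nh^d+\sqrt n)\big)+\Pp(D<n/M^2)\le C/n,
\]
where $C$ depends only on $(\tau,d,M)$.
\end{lem}

\begin{proof}
Given $X_i$, the $w_{ik}$ with $k\ne i$ are independent and lie in $[0,1]$. Their means are at most $\bar w=Mh^d\int e^{-\|x\|^2}dx$. Since $e^w\le1+2w$ on $[0,1]$, we have $\E\exp(\sum_{k\ne i}w_{ik})\le e^{4n\bar w}$. A union bound gives $\Pp(B>1+4n\bar w+2\log n)\le2/n$.

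Given $(X,\pi)$, the count $\#\{i:Y_i\le y\}$ is a sum of independent bounded contributions from the pairs. Its conditional mean is $\sum_i\{F_0(y|X_i)+F_1(y|X_i)\}/2$. So it has mean $2n\bar F(y)$ and variance $O(n)$. Chebyshev's inequality shows that $y_-<\tilde q\le y_+$ with probability $1-O(1/n)$.

On that event, every pair with one outcome at most $y_-$ and the other above $y_+$ is discordant. Given $(X,\pi,\eta)$, the pairs have this property independently, each with probability at least $2/M^2$. A second use of Chebyshev's inequality completes the proof.
\end{proof}

\subsection{A Lemma Used in Section \ref{sec:lower}}

\begin{lem}\label{lem:design}
In the construction of Appendix \ref{app:example}, suppose $d\geq 2$, $\delta\ge C_dn^{-1/d}$ and $\rho^{1/p}/K\le\delta/(2\sqrt d)$.
\begin{enumerate}[label=(\roman*)]
\item For every choice of couples and orientations, $\Delta_p\le\delta$.
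\item Under $Q_0$ and under $Q_1$, the law of $(X,Y,A,\pi)$ is a limit in total variation of mixtures of laws generated by elements of $\mathcal N\times\Pi(\delta)$.
\item The law of $(X,Y,A,\mathcal X)$ under $Q_1$ has a density $1+W$ with respect to that under $Q_0$. The variable $W$ depends only on $X$, $\mathcal X$ and the $\zeta_j$ of the pairs in the groups, and $\E_{Q_0}W^2\le e^{2m\rho^2}-1$.
\item Under $Q_a$, $a=0,1$, given $X$ and the couples, $S$ and $\bar D$ are each sums of at most $n$ independent terms bounded by $2$. Conditionally, $\E S=0$ and
\[
\Var S=\E\bar D=\sigma_a^2\equiv n\nu+a\,m\ell\nu^2/4 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) In a couple, $\|X_{j^+}-X_{k^+}\|\le\sqrt d/K$. The two new lengths exceed $\sqrt d/K$ by at most $(l_k,l_j)$ if $o=+1$, and by at most $(0,l_j+l_k)$ if $o=-1$. At most $\rho n$ pairs are rewired. Minkowski's inequality gives
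\[
\Delta_p\le2L_dn^{-1/d}+\sqrt d\,\rho^{1/p}/K\le\delta .
\]

(ii) For $Q_0$, take $\lambda=0$ and the rule $\pi^\circ$. For $Q_1$, divide the unit cube into $N^d$ equal cells. Let $\omega(x)$ be constant on each cell, with independent fair signs as values. Let $P_\omega$ be the null law with conditional density $\phi(y)\{1+\omega(x)s(y)\}$. Let $\pi_\omega$ choose the couples as before and draw the orientations independently, with means
\[
\tfrac14\{\omega(X_{j^+})-\omega(X_{j^-})\}\{\omega(X_{k^+})-\omega(X_{k^-})\}\in[-1,1].
\]
For fixed $\omega$ this rule uses only $X$ and auxiliary randomness. It belongs to $\Pi(\delta)$ by (i).

Now average over $\omega$, and condition on a sample $X$ whose points lie in distinct cells. The vectors $(\omega(X_i),Y_i)$ are then i.i.d., with $Y_i$ standard normal and $\E[\omega(X_i)\mid Y_i]=s(Y_i)$. Given $Y$ and the couples, the orientations are therefore independent with means $\bar u_j\bar u_k/4$, as under $Q_1$. Two points share a cell with probability at most $2n^2/N^d$, which vanishes as $N\to\infty$ for fixed $n$.

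It remains to smooth $P_\omega$. Approximate $\omega$ in $L^1$ by a smooth $\lambda$ with $|\lambda|\le1$. Approximate $s$ by a narrow smooth step from $\tau-1$ to $\tau$, located so that its mean under $\phi$ is zero. The resulting laws lie in $\mathcal N$ and converge to $P_\omega$ in total variation. With $\pi_\omega$ held fixed, the distance between the experiments is at most $2n$ times that between the laws.

(iii) Given $(X,Y)$, the couples and their orientations, each couple is exposed independently with probability $1/2$. The law of the assignments in an exposed couple does not depend on its orientation. Hence $X$, $Y$, $\mathcal X$ and the assignments in exposed couples have the same joint law under $Q_0$ and $Q_1$. Condition on these variables.

A group with $\ell'\le\ell$ hidden couples has $L'=L-2(\ell-\ell')$ reference pairs outside exposed couples. The hidden couples are uniformly distributed among these pairs, independently across groups. Under $Q_0$, the signs $e_{j^+}$ of all pairs outside exposed couples are i.i.d.\ fair. Under $Q_1$, given the hidden couples, the relation $e_{k^+}=o\,e_{j^+}$ shows that these signs have relative density $\prod_{\{j,k\}\text{ hidden}}(1+\zeta_j\zeta_k/4)$.

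Expand the product and average over the hidden couples. Then $1+W$ is the product over groups of
\[
\sum_{r=0}^{\ell'}4^{-r}\binom{\ell'}r\binom{L'}{2r}^{-1}\sum_{|\mathcal S|=2r}\ \prod_{j\in\mathcal S}\zeta_j ,
\]
where $\mathcal S$ ranges over subsets of the $L'$ pairs.

Under $Q_0$, given $(X,\mathcal X)$, these $\zeta_j$ are i.i.d.\ with mean zero and variance $\nu\le1/2$. The monomials are therefore orthogonal. Also $L'-2r\ge L-2\ell\ge L/2$, so $\binom{L'}{2r}\ge(L/2)^{2r}/(2r)!$. The conditional second moment of one factor is thus at most
\[
\sum_{r=0}^{\ell'}\binom{\ell'}r^2\binom{L'}{2r}^{-1}\nu^{2r}\le\sum_{r\ge0}\binom{2r}r\Big(\frac{2\nu\ell}L\Big)^{2r}\le\sum_{r\ge0}\rho^{2r}\le e^{2\rho^2}.
\]
The $m$ factors are conditionally independent and $\E_{Q_0}W=0$, which gives the bound.

(iv) Distinct couples and intact pairs contribute independently. Given $(X,Y,\pi)$, the statistic $S$ is a sum of $\bar D$ fair signs, so $\E S=0$ and $\Var S=\E\bar D$. An intact pair contributes $\nu$ to this variance. Under $Q_0$ a couple contributes $2\nu$. Under $Q_1$ its contribution changes only when it is hidden, which has probability $1/2$. By the density found in (iii), the increase is
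\[
\tfrac12\,\E\big[(\zeta_j+\zeta_k)^2\zeta_j\zeta_k/4\big]=\nu^2/4,
\]
where $\zeta_j$ and $\zeta_k$ are independent and symmetric with variance $\nu$. There are $m\ell$ couples.
\end{proof}

\end{document}
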